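\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}

\title{The Number of Guesses Needed to Carry Message Passing Past the Peeling Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When message passing stalls, one can guess some variables and continue with one replica for each assignment. We determine the order of the smallest sufficient number of guesses for erasure decoding on random regular and Poisson factor graphs with a discontinuous threshold. At a small fixed distance $\eps$ beyond the threshold it is $\Theta(\eps^{3/2})n$ with high probability, whereas random guessing needs $\Theta(\eps)n$. A linear-time algorithm attains this order, and the lower bound holds for every choice of guesses. For binary parity checks it persists when the replicas treat the variables in a common order and are discarded once they violate a check. As a special case, for $k\ge3$, destroying the $k$-core of a random graph whose mean degree is $\eps$ above the threshold takes $\Theta(\eps^{3/2})n$ edge deletions.
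\end{abstract}

\maketitle

\section{Introduction}

Statistical physics explains the failure of message passing (MP) in many inference problems by a spinodal point. As a control parameter crosses a threshold, the iteration acquires a metastable fixed point and stops there, although the data may still determine the solution. A natural response is to run many copies of the algorithm, or \emph{replicas}, along different paths.

Alamino, Neirotti and Saad~\cite{ANS} pursued this idea for the binary Ising perceptron. In simulations of small systems they found that performance keeps improving with the number of replicas. They proposed carrying the method over to information theory and letting the replicas interact. Their work leaves open a quantitative question: if the replicas are arranged in the best possible way, how many are needed to pass the threshold by a given amount?

We study this question for erasure decoding, where it can be posed without any assumption on computational complexity. There MP reduces to \emph{peeling}, and it stops at a subgraph called the \emph{core}. Replicas differ in the values they give to some guessed variables, so the logarithm of their number is proportional to the number of guesses. The smallest sufficient number of guesses is a combinatorial parameter of the graph.

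This parameter has appeared in several settings. (a) Guessing was added to iterative decoding in~\cite{PNF,BM}. The Maxwell decoder~\cite{MMU} guesses at random and is exactly solvable. At distance $\eps$ beyond the threshold it makes $\Theta(\eps)n$ guesses on a system of size $n$. A quantum version was given in~\cite{FLL}. (b) Inactivation decoders for Raptor codes choose their guesses heuristically, for example in a largest component of the graph of degree-two checks~\cite{SL}. (c) In hashing it is the smallest stash that makes a hypergraph peelable, which is NP-hard to compute in the worst case~\cite{MN}. (d) Sets whose removal destroys the $k$-core of a random graph have been studied by the cavity method~\cite{GS}, through greedy algorithms~\cite{SPZ}, and under random deletion~\cite{Sato}. To our knowledge, the order of the optimum near a discontinuous threshold was not known.

We prove that it is $\eps^{3/2}n$. Almost all random guesses have effects that die out quickly, and these guesses can be identified and omitted. No choice of guesses improves on this by more than a constant factor. The proofs use two known features of the transition. Peeling spends about $\eps^{-1/2}$ rounds near the critical point~\cite{JMT,GM}, and the core contains nearly critical clusters, called the corona in~\cite{GDM}; see also~\cite{MS}.

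Section~\ref{s:problem} defines the problem and states the results. Section~\ref{s:naive} reviews MP and random guessing. Section~\ref{s:upper} gives the algorithm, and section~\ref{s:lower} proves that its order is optimal. Conclusions are in section~\ref{s:concl}, and two calculations are placed in appendices.

\section{Exemplar Problem - Erasure Decoding and the Core}
\label{s:problem}

Fix integers $l,k\ge2$ with $(l,k)\ne(2,2)$. The factor graph has $n$ variables, each with $l$ sockets (half-edges), and $ln/r$ checks. We consider two ensembles. In the \emph{regular} ensemble every check has $r\ge k+1$ sockets, and the two sets of sockets are matched uniformly at random. In the \emph{Poisson} ensemble every variable socket chooses a check uniformly and independently. Edges are counted with multiplicity.

Each variable is erased independently with probability $p$. A check with at most $k-1$ edges to unknown variables \emph{determines} all of those variables. For $k=2$ this is the usual decoder for low-density parity-check codes. For general $k$ it describes checks that are local codes of minimum distance $k$, linear or not. Applying the rule for as long as possible leaves the \emph{core}: the variables still unknown, together with their checks. Every core check has degree at least $k$ in the core.

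Put
\begin{equation}
\psi(z)=\Pb\big(\Bin(r-1,z)\ge k-1\big)\qquad\text{or}\qquad
\psi(z)=\Pb\big(\Poi(rz)\ge k-1\big)
\end{equation}
for the two ensembles, with $0<z\le1$ and $z>0$ respectively. A core of linear size appears at
\begin{equation}
p_*=\min_z P(z),\qquad P(z)=z/\psi(z)^{l-1}.
\end{equation}
In the regular ensemble $p_*<1$. In the Poisson ensemble $r$ only rescales $p$, and we take it large enough that $p_*<1$.

The \emph{guess number} $g$ is the smallest number of core variables which, once known, allow peeling to finish. We also need a quantity that gives credit for checks that confirm earlier guesses. For a set $A$ of core variables, let $d_a(A)$ be the number of edges from the core check $a$ to core variables outside $A$. The \emph{excess} of $A$ is
\begin{equation}
X(A)=|A|-\sum_a\big(k-1-d_a(A)\big)_+ .
\label{e:excess}
\end{equation}
For $k=2$ it is the number of unknowns in $A$ minus the number of equations involving only those unknowns. Adding a variable to $A$ raises $X$ by at most one. Adding a variable that is determined by $A$ does not raise $X$.

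The \emph{barrier} is
\begin{equation}
b=\min_{v_1,v_2,\dots}\ \max_i\,X(\{v_1,\dots,v_i\}),
\end{equation}
where the minimum is over all orderings of the core variables. Listing the guesses first and then the determined variables shows that $b\le g$.

Throughout, $\eps$ is fixed and ``with high probability'' refers to $n\to\infty$. Positive constants $c,C$ depend only on the ensemble and may change from line to line.

\begin{theorem}
\label{t:main}
For either ensemble there are $c,C,\eps_0>0$ such that, for every fixed $0<\eps<\eps_0$ and $p=p_*+\eps$, with high probability
\begin{equation}
c\,\eps^{3/2}n\ \le\ b\ \le\ g\ \le\ C\,\eps^{3/2}n .
\end{equation}
A sufficient set of at most $C\eps^{3/2}n$ guesses is found, with high probability, by a randomized algorithm in time $O(n/\sqrt\eps)$.
\end{theorem}

Over an alphabet of size $q$, it follows that $q^{C\eps^{3/2}n}$ independent replicas of the peeling decoder list all codewords compatible with the received word. This does not require linear checks.

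One may try to save replicas by cloning and discarding them. A \emph{population decoder} treats the core variables one at a time, in an order common to all replicas. The order may depend on the whole instance. At each step every replica is cloned once for each value of the new variable. A clone is discarded if it violates a check all of whose variables now have values.

\begin{corollary}
Under the assumptions of Theorem~\ref{t:main}, for binary parity checks ($k=2$), the smallest possible peak size of a population decoder is $2^{\Theta(\eps^{3/2})n}$ with high probability.
\end{corollary}

\begin{proof}
After treating $A$, the population is the solution set of a binary linear system with $|A|$ unknowns and $|A|-X(A)$ equations. The transmitted word solves it, so there are at least $2^{X(A)}$ solutions. The peak is therefore at least $2^b$. Treating the guesses first, and then the determined variables, gives a peak of at most $2^g$.
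\end{proof}

\begin{corollary}
Let $l,k\ge2$ and $(l,k)\ne(2,2)$. Take a uniformly random $l$-uniform hypergraph on $n$ vertices whose mean degree exceeds the $k$-core threshold by a sufficiently small fixed $\eps>0$. With high probability, the smallest number of edges whose deletion leaves an empty $k$-core is $\Theta(\eps^{3/2})n$.
\end{corollary}

\begin{proof}
In the Poisson ensemble, read checks as vertices and erased variables as edges. A guess is then an edge deletion. The hypergraph is simple with probability bounded away from zero, and is then uniform given its number of edges. Since $g$ is monotone in the edge set, we may compare with the ensembles whose mean degrees exceed the threshold by $\eps/2$ and $2\eps$.
\end{proof}

\section{Naive Message Passing}
\label{s:naive}

Under peeling, the probability $z$ that a message from a variable is unknown evolves by
\begin{equation}
z\mapsto F(z)=p\,\psi(z)^{l-1}=\frac{p\,z}{P(z)} .
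\end{equation}
Let $D$ have the law of $\Bin(r-1,z)$, or of $\Poi(rz)$, conditioned to be at least $k-1$. Write $\rho(z)=\Pb(D=k-1)$. Differentiation gives $z\psi'/\psi=(k-1)\rho$, so
\begin{equation}
\frac{zP'(z)}{P(z)}=1-(l-1)(k-1)\rho(z).
\end{equation}

Now $1/\rho$ is a nonconstant series with nonnegative coefficients in $z/(1-z)$, or in $z$, with constant term one. Hence $\rho$ decreases from one to zero with strictly negative derivative. As $(l-1)(k-1)\ge2$, the function $P$ has a unique critical point $z_*$. It is a minimum, and $P''(z_*)>0$.

For $p=p_*+\eps$ with $\eps$ small, there are therefore exactly two positive fixed points $z_u<z_*<z_s$, both at distance $\Theta(\sqrt\eps)$ from $z_*$. Iterates started below $z_u$ tend to zero. Peeling stops at $z_s$, whose stability is measured by
\begin{equation}
x:=1-F'(z_s)=1-(l-1)(k-1)\rho(z_s)=\Theta(\sqrt\eps).
\label{e:x}
\end{equation}

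We use the standard description of the core above the threshold~\cite{PSW,LMSS,Cooper,Molloy}. Given its nodes and their degrees, the core is a uniformly random matching of sockets. For each $d\ge k$, the fraction of all checks that have core degree $d$ converges in probability to $\Pb(\Bin(r,z_s)=d)$, or to $\Pb(\Poi(rz_s)=d)$.

Consequently the core converges locally, in probability, to a random tree. The root variable has $l$ child checks, other variables have $l-1$, and each check has an independent number $D$ of child variables, with $z=z_s$. The fraction of core variables having any property of bounded radius converges to the corresponding probability on this tree.

The naive form of replication guesses at random. Revealing each variable with probability $\sigma$ replaces $p$ by $(1-\sigma)p$. The core keeps a size of at least $cn$ until $\sigma$ reaches $\eps/p$. Random guessing thus takes $\Theta(\eps)n$ guesses, even if variables already determined are skipped.

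\section{Message Passing with Selected Guesses}
\label{s:upper}

We start from random guesses and omit those that are not needed. Mark each core variable independently with probability $\sigma=2\eps/p$, so that $(1-\sigma)p=p_*-\eps$.

Consider the following iteration on the core, in which the marks can be switched on or off. At round zero all messages are unknown. At round $t$:
\begin{itemize}
\item a check sends ``known'' along an edge if at most $k-2$ of the messages it received on its other edges at round $t-1$ were unknown;
\item a variable sends ``known'' along an edge if it has just received ``known'' on another edge, or if it is marked and the marks are on.
\end{itemize}
On any graph, a variable that sends ``known'' can be obtained by peeling from the marked variables.

On the limiting tree, write the probability that a variable sends ``unknown'' as $z_t/z_s$. A check then sends ``unknown'' in the next round with probability $\psi(z_t)/\psi(z_s)$. Since $z_s=F(z_s)$, we obtain $z_0=z_s$ and
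\begin{equation}
z_{t+1}=(1-\sigma)F(z_t)\quad\text{(marks on)},\qquad
z_{t+1}=F(z_t)\quad\text{(marks off)}.
\end{equation}

With the marks on, each round lowers $z_t$ by $\Theta(\eps)$ as long as $|z_t-z_*|=O(\sqrt\eps)$. The first round $T$ with $z_T<z_u$ therefore satisfies $T=O(\eps^{-1/2})$. We call the run with marks on up to round $T$, and off afterwards, the \emph{reference run}. In it $z_t\to0$.

Let $T'=\lceil c\,\eps^{-1/2}\rceil$ with $c$ small. Let $\mathcal M$ be the set of variable-to-check messages that are known at round $T+T'$ if the marks stay on throughout. In that run $z_{T+T'}\ge z_u-\sqrt\eps$. Hence a message on the tree lies in $\mathcal M$ with probability at most $C\sqrt\eps$. By monotonicity, $\mathcal M$ contains every variable-to-check message that is known at any round up to $T+T'$ of the reference run.

A \emph{chain of length $j$} is a non-backtracking path $v_0,a_1,v_1,\dots,a_j,v_j$ with the following property. At each check $a_i$, among the edges other than the two by which the path enters and leaves, at most $k-2$ carry an incoming message outside $\mathcal M$.

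The algorithm keeps a marked variable only if it starts a chain of length $T'$. It guesses the kept variables, peels, and guesses whatever remains. Both $\mathcal M$ and the chains are computed in $O(\eps^{-1/2})$ sweeps over the edges.

\begin{lemma}
\label{l:same}
Removing the marks that are not kept changes no variable-to-check message of the reference run at round $T+T'$, and hence none at later rounds.
\end{lemma}

\begin{proof}
Suppose such a message is known with all marks and unknown with only the kept marks. A discrepancy in a message comes from a discrepancy in one of its inputs, or from a removed mark at a round $t\le T$. There is no discrepancy at round zero. Tracing backwards, we reach a removed mark along a non-backtracking path through at least $T'$ checks.

Each of these checks sent ``known'' in the reference run. At most $k-2$ of its side inputs were therefore unknown, and the others lie in $\mathcal M$. The removed mark starts a chain of length $T'$, a contradiction.
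\end{proof}

\begin{lemma}
\label{l:few}
With high probability at most $C\eps^{3/2}n$ marks are kept.
\end{lemma}

\begin{proof}
Let $\pi_j$ be the probability that a non-root variable of the tree starts a chain of length $j$ in its own subtree. A check with $k-1$ children imposes no condition on a chain. Through such checks, a variable has $(k-1)\Bin(l-1,\rho(z_s))$ grandchildren. This number has mean $1-x$, and it is at least two with probability at least $c$. Since $1-(1-\pi)^i\le i\pi-\pi^2$ for $i\ge2$, these checks contribute at most $\pi_j-c\pi_j^2$ to $\pi_{j+1}$.

A chain through a check with $D\ge k$ children needs one child that continues it and a different child whose message lies in $\mathcal M$. Their subtrees are independent. These checks therefore contribute at most $(l-1)\,\mathbb E[D(D-1)]\,C\sqrt\eps\,\pi_j$. Thus
\begin{equation}
\pi_{j+1}\le(1+C\sqrt\eps)\,\pi_j-c\,\pi_j^2 .
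\end{equation}

The sequence is nonincreasing. While $\pi_j\ge2C\sqrt\eps/c$, the inequality gives $1/\pi_{j+1}\ge1/\pi_j+c/2$, as in Kolmogorov's estimate for a critical branching process. Hence $\pi_{T'}=O(\sqrt\eps)$.

The root starts a chain of length $T'$ with probability at most $2\pi_{T'}$, independently of its own mark. It is therefore kept with probability at most $2\sigma\pi_{T'}=O(\eps^{3/2})$. Being kept is a property of bounded radius, so local convergence completes the proof.
\end{proof}

Since $z_t\to0$ in the reference run, Lemma~\ref{l:same} and local convergence show that peeling from the kept marks leaves $o(n)$ variables. Together with Lemma~\ref{l:few}, this proves the upper bound and the algorithmic statement of Theorem~\ref{t:main}.

\section{Performance Limits}
\label{s:lower}

Call a core check \emph{tight} if its degree is exactly $k$, and \emph{loose} otherwise. A \emph{cluster} is a maximal set of variables connected through tight checks. Any one variable of a cluster determines the rest. By (\ref{e:x}) the clusters are slightly subcritical, which gives the following estimate, proved in appendix~\ref{a:clusters}.

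\begin{lemma}
\label{l:clusters}
With high probability, for every $s\ge1$ the number $V(s)$ of variables in clusters of size at least $s$ satisfies
\begin{equation}
V(s)\le Cn\,s^{-1/2}e^{-cx^2s},
\label{e:tail}
\end{equation}
and only $o(n)$ variables lie in clusters that contain a cycle.
\end{lemma}

A guess therefore yields at most about $x^{-2}$ variables, apart from rare exceptions. About $xn$ variables must be gained before the structure of the core changes appreciably. This suggests a cost of $x^3n$, which the next statement confirms.

\begin{proposition}
\label{p:static}
There is a constant $y>0$ such that, for every sufficiently small fixed $\eps$, with high probability every union of clusters $A$ with $y^2xn\le|A|\le2y^2xn$ has $X(A)\ge y^3x^3n$.
\end{proposition}

To deduce the lower bound in Theorem~\ref{t:main}, take any ordering $v_1,v_2,\dots$. At step $i$ add the cluster of $v_i$, and then add determined clusters one at a time for as long as possible. Every set formed during step $i$ arises from $\{v_1,\dots,v_i\}$ by adding determined variables. Its excess is therefore at most $X(\{v_1,\dots,v_i\})$. By (\ref{e:tail}) all clusters have size $O(x^{-2}\log n)$, so one of these sets has a size in the range of the proposition. Hence $b\ge y^3x^3n\ge c\eps^{3/2}n$.

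A direct union bound over sets of guesses would lose a factor $\log(1/\eps)$, because small clusters can be chosen in so many ways. We avoid this loss by exposing $A$ from its largest clusters to its smallest. Choices made at a small scale then cannot be used to acquire large clusters.

Condition on the core degrees and on all edges at tight checks, and assume the conclusions of Lemma~\ref{l:clusters}. The remaining variable sockets, at least $cn$ in number, are matched uniformly to the sockets of the loose checks. Set
\begin{equation}
s_j=4^{-j}x^{-2},\qquad N_j=n\,s_j^{-3/2},\qquad y_j=2^{-j}y,\qquad \ell_j=\log(1/y_j)
\end{equation}
for $0\le j\le J$, where $J$ is the first index with $s_J\le1$. A cluster has \emph{class} $0$ if its size is at least $s_0$, and class $j\ge1$ if its size lies in $[s_j,s_{j-1})$.

The exploration \emph{claims} clusters in stages $j=0,\dots,J$. Stage $j$ begins by claiming a chosen set of unclaimed clusters of class $j$, the \emph{triggers}. An unpaired socket of a claimed cluster is \emph{active}. While an active socket exists, we perform a \emph{step}: take the first one and reveal its partner. If this leaves the check with exactly $k-1$ unpaired sockets, the check \emph{fires}, and we reveal the partners of those sockets one by one. For each of them there are three possibilities.
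\begin{enumerate}
\item The partner is in a claimed cluster. We count a \emph{collision}.
\item The partner is in an unclaimed cluster of class greater than $j$. We claim that cluster.
\item The partner is in an unclaimed cluster of class at most $j$. We do nothing. This cluster is never claimed.
\end{enumerate}
The whole exploration halts if more than $yxn$ variables have been claimed. Let $h_j$ be the number of triggers in stage $j$, let $m_j$ be the number of variables claimed in it (triggers included), and let $u_j$ be the number of collisions in it.

\begin{lemma}
\label{l:moment}
Let $\kappa=1/(8k)$ and $\lambda_j=c_0(j+1)/s_j$. If the constant $c_0$, and then $y$, are chosen small enough, the following holds with high probability. For every choice of triggers with at most $2y^2xn$ variables in total, every $j\le J$, and every integer $\Lambda$ with $\max(1,u_0,\dots,u_j)\le\Lambda\le ln$,
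\begin{align}
\sum_{i\le j}\Big[5\ell_ih_i+N_iy_i^4-\tfrac12\lambda_im_i\Big]&\ge-\sqrt n,
\label{e:mass}\\
\sum_{i\le j}\Big[a_i(h_i-u_i)-\kappa\ell_iu_i-\tfrac12\lambda_im_i+\Lambda y_i^\kappa\Big]&\ge-\sqrt n,
\label{e:coll}
\end{align}
where $a_i=\max\{\ell_i,\log(N_i/\Lambda)\}+2\kappa\ell_i$.
\end{lemma}

The calculation is given in appendix~\ref{a:moment}. We apply it through summation by parts: if all partial sums of a sequence $(d_i)$ are at least $-\sqrt n$, and $w_i>0$ is nonincreasing, then $\sum_iw_id_i\ge-w_0\sqrt n$.

\begin{proof}[Proof of Proposition~\ref{p:static}]
Given $A$, take as triggers of stage $j$ all its clusters of class $j$ that are still unclaimed.

First we show that the exploration does not halt. Apply (\ref{e:mass}) with weights $1/\lambda_i$. We have $\ell_i/\lambda_i\le C\ell_0s_i$, $\sum_is_ih_i\le|A|$ and $N_iy_i^4/\lambda_i\le C8^{-i}y^4xn$. Hence
\begin{equation}
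\sum_im_i\le C\big(y^2\log(1/y)+y^4\big)xn+o(n)<yxn
\end{equation}
for small $y$. The final claimed set $A'$ therefore contains $A$. Every claimed cluster other than a trigger was determined by clusters claimed earlier, so $X(A')\le X(A)$.

Next we evaluate (\ref{e:excess}) for $A'$. A claimed cluster without cycles, together with its tight checks, contributes exactly one. Clusters with cycles change the total by $o(n)$. A loose check that has not fired has at least $k$ edges leaving $A'$ and contributes nothing. A check that has fired contributes $-1$ for each of its collisions and for each cluster it claimed. The latter terms cancel the contributions of the clusters that are not triggers, and so
\begin{equation}
X(A)\ge X(A')\ge\sum_i(h_i-u_i)-o(n).
\end{equation}

Finally take $\Lambda=\max\{\lceil y^3x^3n\rceil,\max_iu_i\}$. Then $N_i/\Lambda\le y_i^{-3}$, so $\ell_i\le a_i\le4\ell_i$. The sequence $a_i$ is increasing. Applying (\ref{e:coll}) with weights $1/a_i$ gives
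\begin{equation}
\sum_i(h_i-u_i)\ge\frac\kappa4\sum_iu_i+\sum_i\frac{\lambda_im_i}{8\ell_i}
-\Lambda\sum_i\frac{y_i^\kappa}{\ell_i}-o(n).
\end{equation}
For small $y$ we have $\sum_iy_i^\kappa/\ell_i\le\kappa/4$. Also $\Lambda\le\sum_iu_i+y^3x^3n+1$, $\lambda_i/\ell_i\ge cx^2/\ell_0$ and $\sum_im_i\ge|A|\ge y^2xn$. Therefore
\begin{equation}
X(A)\ge\Big(\frac{c\,y^2}{\log(1/y)}-y^3\Big)x^3n-o(n)\ge y^3x^3n
\end{equation}
once $y$ is small enough. This completes the proof of the proposition and of Theorem~\ref{t:main}.
\end{proof}

\section{Conclusions}
\label{s:concl}

For the ensembles considered here, passing the peeling threshold by a small fixed amount $\eps$ takes $\Theta(\eps^{3/2})n$ guesses. Replication by guessing therefore cannot move the threshold with a subexponential number of replicas. With $e^{\delta n}$ replicas and small $\delta$, it moves the threshold by order $\delta^{2/3}$ if the guesses are well placed, and by order $\delta$ if they are random. For parity checks, the cloning and discarding performed by a population decoder do not change this order.

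The lower bound concerns guesses and populations, and is not a bound on the running time of all decoders. Linear codes can be decoded by Gaussian elimination. For them the theorem gives the order of the smallest number of unknowns in the dense system that an inactivation decoder has to solve.

We have not determined whether $g/(\eps^{3/2}n)$ has a limit as $n\to\infty$ and then $\eps\to0$, and the proofs do not cover $\eps$ tending to zero with $n$. It would also be useful to know whether the largest-component rule of~\cite{SL} attains the optimal order. The perceptron capacity problem studied in~\cite{ANS} has real-valued messages and is outside the scope of these results.

\begin{thebibliography}{99}
\bibitem{ANS} R. C. Alamino, J. P. Neirotti and D. Saad, \emph{Replication-based inference algorithms for hard computational problems}, arXiv:1305.2754 (2013).
\bibitem{PNF} H. Pishro-Nik and F. Fekri, IEEE Trans. Inf. Theory \textbf{50}, 439 (2004).
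\bibitem{BM} D. Burshtein and G. Miller, IEEE Trans. Inf. Theory \textbf{50}, 2837 (2004).
\bibitem{MMU} C. M\'easson, A. Montanari and R. Urbanke, IEEE Trans. Inf. Theory \textbf{54}, 5277 (2008).
\bibitem{FLL} B. Costa Alves Freire, F.-M. Le R\'egent and A. Leverrier, \emph{Quantum Maxwell erasure decoder for qLDPC codes}, arXiv:2601.10713 (2026).
\bibitem{SL} A. Shokrollahi and M. Luby, \emph{Raptor codes}, Found. Trends Commun. Inf. Theory \textbf{6}, 213 (2011).
\bibitem{MN} M. Mitzenmacher and V. Nathan, \emph{Hardness of peeling with stashes}, Inf. Process. Lett. \textbf{116}, 682 (2016).
\bibitem{GS} A. Guggiola and G. Semerjian, J. Stat. Phys. \textbf{158}, 300 (2015).
\bibitem{SPZ} C. Schmidt, H. D. Pfister and L. Zdeborov\'a, Phys. Rev. E \textbf{99}, 022310 (2019).
\bibitem{Sato} C. M. Sato, \emph{On the robustness of random $k$-cores}, Eur. J. Combin. \textbf{41}, 163 (2014).
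\bibitem{JMT} J. Jiang, M. Mitzenmacher and J. Thaler, \emph{Parallel peeling algorithms}, arXiv:1302.7014 (2013).
\bibitem{GM} P. Gao and M. Molloy, \emph{Inside the clustering threshold for random linear equations}, arXiv:1309.6651 (2013).
\bibitem{GDM} A. V. Goltsev, S. N. Dorogovtsev and J. F. F. Mendes, Phys. Rev. E \textbf{73}, 056101 (2006).
\bibitem{MS} A. Montanari and G. Semerjian, J. Stat. Phys. \textbf{124}, 103 (2006).
\bibitem{PSW} B. Pittel, J. Spencer and N. Wormald, J. Combin. Theory B \textbf{67}, 111 (1996).
\bibitem{LMSS} M. Luby, M. Mitzenmacher, A. Shokrollahi and D. Spielman, IEEE Trans. Inf. Theory \textbf{47}, 569 (2001).
\bibitem{Cooper} C. Cooper, Random Struct. Algorithms \textbf{25}, 353 (2004).
\bibitem{Molloy} M. Molloy, Random Struct. Algorithms \textbf{27}, 124 (2005).
\end{thebibliography}

\appendix

\section{Cluster Sizes in the Core}
\label{a:clusters}

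We prove Lemma~\ref{l:clusters}. Condition on a typical degree sequence of the core, and explore the cluster of a given variable socket by socket. Put $B=(l-1)(k-1)$. A socket that meets a new tight check produces at most $B$ further sockets. By (\ref{e:x}), for large $n$ this has probability at most $(1-x/2)/B$, as long as fewer than $cxn$ sockets have been used.

Up to that point the exploration is dominated by $l$ branching processes in which an individual has $B$ children with probability $(1-x/2)/B$, and none otherwise. By the hitting-time formula and Stirling's formula, one such process has total size $s$ with probability
\begin{equation}
\frac1s\,\Pb\Big(B\cdot\Bin\big(s,(1-x/2)/B\big)=s-1\Big)\le Cs^{-3/2}e^{-cx^2s}.
\end{equation}
Summing over sizes gives $\mathbb EV(s)\le Cns^{-1/2}e^{-cx^2s}$ for $s\le\sqrt n$. In particular, with high probability no cluster has size $\sqrt n$ or more.

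Now double $C$ and halve $c$. For any fixed $S$, local convergence gives (\ref{e:tail}) for all $s\le S$ with high probability. By Markov's inequality, it fails for some integer $s\in(S,\sqrt n]$ with probability at most $\sum_{s>S}e^{-cx^2s}$, which tends to zero as $S\to\infty$. This proves (\ref{e:tail}).

By local convergence, only $o(n)$ variables lie in clusters that have a cycle and size at most $S$. The larger clusters contain at most $V(S)$ variables. Letting $S\to\infty$ proves the last assertion.

\section{First-Moment Calculation for the Staged Exploration}
\label{a:moment}

We prove Lemma~\ref{l:moment}. Constants here do not depend on $y$, $j$ or $\eps$. Choose $c_0$ smaller than the constant $c$ in (\ref{e:tail}) and such that $4c_0\le\kappa\log2$.

\emph{Choice of triggers.} Let $W_j=\sum_\Gamma e^{\lambda_j|\Gamma|}$, the sum being over clusters $\Gamma$ of class $j$. For $j\ge1$ there are at most $CN_j$ of them, each of size less than $4s_j$. For $j=0$, group the sizes into intervals $[is_0,(i+1)s_0)$ and use the exponential factor in (\ref{e:tail}). In both cases, for small $y$,
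\begin{equation}
W_j\le CN_je^{4c_0(j+1)}\le N_jy_j^{-\kappa}.
\end{equation}
Let $\tau$ denote the number of variables in a set of triggers. For every real $a$,
\begin{equation}
\sum_{\text{sets of $h$ triggers}}e^{\lambda_j\tau}\le\frac{W_j^h}{h!}
\le\exp\big(ah+N_jy_j^{-\kappa}e^{-a}\big).
\label{e:entropy}
\end{equation}

\emph{One stage.} Fix the history before stage $j$ and the triggers of this stage. Write $s,N,\ell,\lambda$ for $s_j,N_j,\ell_j,\lambda_j$, and note that $s>1/4$ and $yx\sqrt s=y_j$. We bound the probability that $(m_j,u_j)=(m,u)$. A stage with $m=0$ is empty, so assume $m\ge1$. By the halting rule, $m\le2yxn$. Define
\begin{equation}
\theta=4\kappa\ell+\log\frac{Ns}{m}\ \ge\ 4\kappa\ell+\ell-\log2>0 .
\label{e:theta}
\end{equation}

Give the exploration the weight $e^{\lambda Y+\theta U}$. Here $Y$ is the number of variables claimed through firings so far in this stage, and $U$ is the number of collisions so far in this stage. Set the weight to zero if the stage claims more than $m$ variables. We estimate the expected growth of this weight in one step.

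At most $Cyxn$ sockets are ever paired, so at least $cn$ remain unpaired on each side. A loose check has degree at least $k+1$, so it can fire only if an earlier step has touched it. Just before firing it has exactly $k$ unpaired sockets. A step therefore causes a firing with conditional probability at most $Cyx$.

Each partner revealed in a firing is uniform among the unpaired variable sockets. All active sockets belong to clusters claimed in the current stage, so there are at most $lm$ of them. Collisions thus raise the expected weight by a fraction at most
\begin{equation}
Ce^\theta m/n=Cy_j^{-4\kappa}/\sqrt s .
\end{equation}
Only clusters of size less than $s$ can be claimed in a firing. By (\ref{e:tail}), $\sum_{|\Gamma|<s}|\Gamma|^2\le\sum_{1\le i\le s}V(i)\le Cn\sqrt s$. Claims therefore raise the expected weight by a fraction at most
\begin{equation}
\frac Cn\sum_{|\Gamma|<s}|\Gamma|\big(e^{\lambda|\Gamma|}-1\big)
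\le C\lambda\sqrt s\,e^{\lambda s}\le Cy_j^{-4\kappa}/\sqrt s .
\end{equation}

A firing reveals $k-1$ partners, and $4\kappa(k-1)\le1/2$. One step thus multiplies the expected weight by at most
\begin{equation}
1+Cyx\Big[\big(1+Cy_j^{-4\kappa}/\sqrt s\big)^{k-1}-1\Big]
\le1+\frac{Cy_j^{1/2}}{s}\le e^{\lambda/(4l)}
\end{equation}
for small $y$. While the weight is nonzero there are at most $lm$ steps. On the event in question the final weight is $e^{\lambda(m-\tau)+\theta u}$. Markov's inequality gives
\begin{equation}
\Pb(m_j=m,\ u_j=u\mid\text{history})\le\exp\big(\lambda\tau-\tfrac34\lambda m-\theta u\big).
\label{e:stage}
\end{equation}
The bound also applies if the exploration halts during this stage.

\emph{The cost of a collision.} Let $\Lambda\ge\max(1,u)$. The inequality $\log v\le c_0v/4+\log(4/c_0)$, with $v=m/(s\Lambda)$, gives
\begin{equation}
u\log\frac{Ns}m\ge u\log\frac N\Lambda-\frac{\lambda m}4-Cu .
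\end{equation}
Combine this with the lower bound in (\ref{e:theta}), and take $y$ so small that $\kappa\ell\ge C$. We obtain
\begin{equation}
\theta u\ge(a_j+\kappa\ell)\,u-\lambda m/4 .
\label{e:price}
\end{equation}

\emph{Union bound.} Fix $j$, $\Lambda$ and values of $(h_i,m_i,u_i)_{i\le j}$. The exploration through stage $j$ depends only on the triggers of those stages. Multiply (\ref{e:stage}) over the stages and sum over their triggers using (\ref{e:entropy}).

Taking $a=5\ell_i$ and dropping the terms $\theta u$ shows that the expected number of trigger choices producing these values is at most the exponential of the left side of (\ref{e:mass}). Taking $a=a_i$ and using (\ref{e:price}) gives the same statement for (\ref{e:coll}), because $N_iy_i^{-\kappa}e^{-a_i}\le\Lambda y_i^\kappa$.

Any list of values violating either inequality is therefore realized with probability at most $e^{-\sqrt n}$. Since $J$ does not depend on $n$, there are only polynomially many such lists. This proves the lemma.

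\end{document}
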